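\documentclass{article}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\T}{^\textrm{T}}
\newcommand{\erisk}{R_{emp}}
\newcommand{\Merge}{\textnormal{Merge}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Linearithmic time training of linear ranking SVMs by merge sort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Airola, Pahikkala and Salakoski that
the linear ranking support vector machine can be trained in $O(ms+m\log(m))$
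time for arbitrary real utility scores. Here $m$ counts the examples and $ms$
the non-zero entries of the data matrix. Earlier proofs count margin violations
by sweeping twice through the data with a search tree. Our proof uses no data
structure other than lists. When two sorted lists are merged after shifting one
of them by the margin, the signed distance that an example moves is its
coefficient in the subgradient. Adding up these displacements during a merge
sort gives the exact loss and a subgradient.
\end{abstract}

\section{Introduction}

The ranking support vector machine (RankSVM)
\citep{herbrich1999,joachims2002} is one of the standard methods for learning
to rank. It charges a hinge loss for each pair of training examples whose
utility scores differ. A training set with $m$ examples and an average of $s$
non-zero features per example can thus give rise to about $m^2/2$ loss terms,
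and a scalable training algorithm has to sum them without listing them.

For two utility levels, \citet{joachims2005} achieved this in $O(ms+m\log(m))$
time by shifting the predictions of the two classes relative to each other and
sorting them. His extension to $r$ levels costs $O(ms+m\log(m))+O(rm)$
\citep{joachims2006}, which is quadratic when all the scores are distinct.
\citet{airola2011} removed the term $rm$. They proved that the loss and a
subgradient can be computed exactly in $O(ms+m\log(m))$ time for any real
scores, and deduced the same bound for training at fixed accuracy and
regularization. Their proof rests on red-black trees augmented with subtree
sizes. \citet{lee2014} studied other trees for the same counting task, among
them a selection tree of fixed shape, which needs no rebalancing. This variant,
or its analogue with the binary indexed tree of \citet{fenwick1994}, gives the
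simplest earlier proof that we know of.

In this work we prove the full theorem without a search tree. We group the
examples by utility score, merge sort the groups by prediction, and perform each
merge twice, once with the margin and once without it. The merge without the
margin continues the sort. In the merge with the margin, two examples change
order exactly when they violate the margin, so the subgradient can be read off
from how far the examples move.

The ingredients have a long history. Counting discordant pairs by merge sort is
the method of \citet{knight1966} for Kendall's $\tau$. It has been adapted to
counts for individual elements \citep{heller2013} and to weighted pairs
\citep{vigna2015}, and \citet{chaudhuri2019} used it as an alternative to a tree
based method for distance covariance. Reading pair counts off positions in a
merged sample is the rank identity of \citet{mann1947}; for two utility levels,
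\citet{mohapatra2018} express subgradients through such positions. The shift by
the margin is that of \citet{joachims2005}. Our contribution is to combine these
ideas into a proof for general scores, a combination that we have not seen in the
RankSVM literature.

Section~\ref{settingsection} fixes the notation, and Section~\ref{bmrmsection}
recalls the optimization method. The new proof is in
Section~\ref{algorithmsection}. Section~\ref{comparisonsection} compares it with
the earlier ones, and Section~\ref{conclusionsection} concludes.

\section{Learning setting}\label{settingsection}

The data are feature vectors $\bx_1,\ldots,\bx_m\in\mathbb{R}^n$, stored as the
columns of a sparse matrix $X$ with $ms$ non-zero entries, and a vector
$\by\in\mathbb{R}^m$ of utility scores. Ties among the scores are allowed. We
call $(i,j)$ a \emph{preference} if $y_i<y_j$, and assume that the number $N$ of
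preferences is positive. For a given $\lambda>0$, RankSVM minimizes
$J(\bw)=\erisk(\bw)+\lambda\|\bw\|^2$, where
\begin{equation}\label{risk}
\erisk(\bw)=\frac{1}{N}\sum_{y_i<y_j}\max(0,1+\bw\T\bx_i-\bw\T\bx_j).
\end{equation}

Arithmetic operations and comparisons have unit cost. Features that vanish on
every example are discarded, so that $n\leq ms$, and multiplying a vector by $X$
or $X\T$ costs $O(ms+m)$.

Let $G>0$ be a Lipschitz constant of the convex function $\erisk$, or
equivalently a bound on the norms of its subgradients. By (\ref{risk}) one may
take $G=2\max_i\|\bx_i\|$. Multiplying the features by $\kappa$ is equivalent to
dividing $\lambda$ by $\kappa^2$, so a statement about fixed $\lambda$
presupposes a fixed scale, and we treat $G$ as a constant. The same hypothesis
enters the proof of \citet{airola2011} through the convergence theorem of
\citet{smola2007}. It is used only to bound the number of iterations.

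\section{Bundle method for the regularized risk}\label{bmrmsection}

We keep the optimizer of \citet{airola2011}, the bundle method for regularized
risk minimization (BMRM) \citep{smola2007,teo2010}. It starts from any $\bw_0$.
In iteration $t=1,2,\ldots$ it obtains a subgradient $\ba_t$ of $\erisk$ at
$\bw_{t-1}$ and sets
\begin{align*}
R_t(\bw)&=\max_{1\leq k\leq t}\{\erisk(\bw_{k-1})+\ba_k\T(\bw-\bw_{k-1})\},\\
J_t(\bw)&=R_t(\bw)+\lambda\|\bw\|^2,\qquad \bw_t=\argmin_{\bw}J_t(\bw),\\
\epsilon_t&=\min_{0\leq k\leq t}J(\bw_k)-J_t(\bw_t).
\end{align*}
Once $\epsilon_t<\epsilon$, it returns the best iterate. Since $J_t\leq J$, we
have $\epsilon_t\geq0$, and the returned vector minimizes $J$ to within
$\epsilon$.

The rate of convergence is known \citep{smola2007}, and \citet{airola2011} quote
it. We include a proof only to be self-contained. It avoids duality by a strong
convexity argument of the kind used for the null steps of proximal bundle
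methods (see e.g.\ \citealp{liang2021}).

\begin{lemma}\label{lem:bmrm}
Let $C=8G^2/\lambda$. Then $\epsilon_t\leq C/t$ for all $t\geq2$, so BMRM stops
after at most $2+C/\epsilon$ iterations.
\end{lemma}
\begin{proof}
Let $t\geq1$ and $\Delta_t=\|\bw_{t+1}-\bw_t\|$. By optimality, $-2\lambda\bw_t$
is a subgradient of the $G$-Lipschitz function $R_t$ at $\bw_t$. Hence
$\|\bw_t\|\leq G/(2\lambda)$, and
\[
J_{t+1}(\bw_{t+1})\geq J_t(\bw_{t+1})\geq J_t(\bw_t)+\lambda\Delta_t^2,
\]
which gives $\epsilon_t\geq\epsilon_{t+1}+\lambda\Delta_t^2$. The functions
$\erisk$ and $R_{t+1}$ are $G$-Lipschitz and agree at $\bw_t$, so
\[
\epsilon_{t+1}\leq\erisk(\bw_{t+1})-R_{t+1}(\bw_{t+1})\leq2G\Delta_t.
\]
It follows that $\epsilon_2\leq2G^2/\lambda\leq C/2$ and
$\epsilon_t\geq\epsilon_{t+1}+2\epsilon_{t+1}^2/C$. Thus
$\epsilon_{t+1}>C/(t+1)$ would force
$\epsilon_t>C/(t+1)+2C/(t+1)^2\geq C/t$, and the claim follows by induction.
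\end{proof}

\section{Computing the loss and subgradient by merging}\label{algorithmsection}

It remains to evaluate $\erisk$ and a subgradient at a given $\bw$.
Section~\ref{prelsection} says what has to be computed,
Section~\ref{mergesection} computes it for two lists, and
Section~\ref{subgradientsection} for the whole training set.

\subsection{Preliminaries}\label{prelsection}

Let $\bp=X\T\bw$ be the vector of predictions, let $\be_1,\ldots,\be_m$ be the
standard basis of $\mathbb{R}^m$, and put
\begin{equation}\label{violations}
V=\{(i,j): y_i<y_j,\ p_j<p_i+1\},\qquad \bg=\sum_{(i,j)\in V}(\be_i-\be_j).
\end{equation}
The preferences in $V$ are those that violate the margin, that is, those whose
term in (\ref{risk}) is positive. For every $\bv\in\mathbb{R}^n$,
\[
N\erisk(\bv)\geq\sum_{(i,j)\in V}(1+\bv\T\bx_i-\bv\T\bx_j)=|V|+\bv\T X\bg,
\]
with equality at $\bv=\bw$. This is the cutting plane of \citet{joachims2006},
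and it shows that
\begin{equation}\label{plane}
\erisk(\bw)=\frac{|V|+\bp\T\bg}{N},\qquad
\frac{X\bg}{N}\ \textrm{ is a subgradient of $\erisk$ at $\bw$}.
\end{equation}

\subsection{Merging with a margin}\label{mergesection}

A \emph{block} is a list of indices arranged in non-decreasing order of
prediction.

\begin{definition}
Let $A$ and $B$ be disjoint blocks, and let $\gamma\in\{0,1\}$. Give each
$i\in A$ the key $p_i+\gamma$, and each $j\in B$ the key $p_j$. Then
$\Merge_\gamma(A,B)$ is the concatenation $AB$ sorted by key, entries with equal
keys keeping their order. The \emph{displacement} $\delta_k$ of $k\in A\cup B$ is
its position in $\Merge_1(A,B)$ minus its position in $AB$.
\end{definition}

Both blocks are already sorted by key, so this is an ordinary merge: repeatedly
take the front entry with the smaller key, favouring $A$ in a tie. The merged
list and the displacements are therefore found in $O(|A|+|B|)$ time.

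\begin{lemma}\label{lem:merge}
Suppose that every pair in $A\times B$ is a preference, and let
$W=V\cap(A\times B)$. Then
\[
\sum_{(i,j)\in W}(\be_i-\be_j)=\sum_{k\in A\cup B}\delta_k\be_k
\qquad\textrm{and}\qquad |W|=\sum_{i\in A}\delta_i.
\]
\end{lemma}
\begin{proof}
The merge keeps the order within $A$ and within $B$, and $j\in B$ overtakes
$i\in A$ exactly when $p_j<p_i+1$, that is, when $(i,j)\in W$. Each such pair adds
one to the position of $i$ and subtracts one from the position of $j$.
\end{proof}

For example, let $A$ have the predictions $(0,2)$ and $B$ the predictions
$(0.5,1.5,4)$. The keys along $AB$ are $(1,3,0.5,1.5,4)$, and sorting moves these
entries by $(1,2,-2,-1,0)$ places. These are the five coefficients of the
subgradient, up to the factor $1/N$, and there are $1+2=3$ violations.

\subsection{Subgradient computation}\label{subgradientsection}

Algorithm~\ref{alg:merge} is a bottom-up merge sort which adds up the
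displacements as it goes.

\begin{algorithm}[ht]
\caption{Loss and subgradient by merge sort}\label{alg:merge}
\KwIn{$X$, $\by$, $\bw$}
\KwOut{loss, subgradient}
$\bp\leftarrow X\T\bw$,\quad $\bg\leftarrow\mathbf{0}$,\quad
$K\leftarrow0$,\quad $N\leftarrow0$\;
sort the indices lexicographically by $(y_i,p_i)$, and cut the list into one
block for each distinct score\;
\While{there is more than one block}{
pair the first block with the second, the third with the fourth, and so on,
leaving an unpaired last block as it is\;
\ForEach{such pair $(A,B)$}{
compute the displacements $\delta_k$ from $\Merge_1(A,B)$\;
$g_k\leftarrow g_k+\delta_k$ for all $k\in A\cup B$\;
$K\leftarrow K+\sum_{i\in A}\delta_i$,\quad $N\leftarrow N+|A||B|$\;
replace $A$ and $B$ by the block $\Merge_0(A,B)$\;
}
}
\Return{$(K+\bp\T\bg)/N$,\quad $X\bg/N$}\;
\end{algorithm}

\begin{theorem}\label{theo:correct}
For any real utility scores, Algorithm~\ref{alg:merge} returns $\erisk(\bw)$ and
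a subgradient of $\erisk$ at $\bw$.
\end{theorem}
\begin{proof}
Only neighbouring blocks are joined, so the scores in a block always stay
strictly below those in later blocks. Thus, whenever $A$ and $B$ are joined,
$A\times B$ consists of preferences. Conversely, the two indices of a preference
start in different blocks and end in the same block, so exactly one join brings
them together. The sets $A\times B$ therefore partition the preferences. Their
sizes add up to $N$, and by Lemma~\ref{lem:merge} the algorithm ends with
$K=|V|$ and with $\bg$ as in (\ref{violations}). Now apply (\ref{plane}).
\end{proof}

\begin{theorem}\label{theo:cost}
For any real utility scores, Algorithm~\ref{alg:merge} runs in $O(ms+m\log(m))$
time in the worst case.
\end{theorem}
\begin{proof}
The products in the first and last lines cost $O(ms+m)$, and the sort costs
$O(m\log(m))$. A round of the while loop costs $O(m)$, as the blocks are
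disjoint, and turns $b$ blocks into $\lceil b/2\rceil$. Hence there are at most
$\lceil\log_2(m)\rceil$ rounds.
\end{proof}

The training bound of \citet{airola2011} follows.

\begin{theorem}\label{theo:train}
Fix $\epsilon>0$, $\lambda>0$ and $G$. For any real utility scores, BMRM with
Algorithm~\ref{alg:merge} minimizes the RankSVM objective to within $\epsilon$ in
$O(ms+m\log(m))$ time.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:bmrm} there are at most $2+8G^2/(\lambda\epsilon)$ iterations.
By Theorems~\ref{theo:correct} and~\ref{theo:cost}, the loss and a subgradient at
each iterate cost $O(ms+m\log(m))$. Finally, $\bw_t$ lies in the span of
$\ba_1,\ldots,\ba_t$, because projecting onto this span preserves $R_t$ and does
not increase the norm. Given the inner products $\ba_k\T\ba_l$, its coefficients
are found from a convex quadratic program whose size and cost are bounded in
terms of $t$ alone. Updating the inner products and forming $\bw_t$ costs
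$O(tn)$, and $n\leq ms$.
\end{proof}

The extension to data grouped by query is also covered. Suppose that the loss is
an average over disjoint groups of sizes $m_1,\ldots,m_Q$, each containing a
preference. We run the sort and the loop within each group $q$, and divide its
$K$ and its part of $\bg$ by $QN_q$, where $N_q$ is its number of preferences.
The products with $X\T$ and $X$ are taken only once. The cost is
$O(ms+\sum_q m_q\log(m_q))$, which is $O(ms+m\log(m/Q))$ for groups of equal size.

\section{Comparison with the tree based proofs}\label{comparisonsection}

The earlier proofs compute two frequencies for each example $i$: the number $c_i$
of pairs in $V$ that begin with $i$, and the number $d_i$ of those that end with
$i$. As $g_i=c_i-d_i$, Algorithm~\ref{alg:merge} returns the very subgradient used
by \citet{airola2011}, also in the presence of ties, and BMRM produces the same
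iterates.

The difference lies in what has to be verified. A tree based proof defines a
structure with counters in its nodes, shows that insertion maintains the
counters, shows that the two kinds of counting query are answered correctly, and
bounds the cost of these operations. It then proves an invariant describing the
contents of the tree during a forward sweep, which gives the $c_i$, and a mirrored
invariant for a backward sweep, which gives the $d_i$. Red-black trees require the
theory of rebalancing as well. Selection trees and binary indexed trees remove
this last item, but keep the others.

All of these steps are replaced here by Lemma~\ref{lem:merge} and the observation
that a preference is joined once. Our partition of the preferences is the one
implicit in a selection tree. We process it one product $A\times B$ at a time
rather than one example at a time, and so the node counters are not needed:
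positions in a list already hold the counts, for both members of a pair at once.

Some argument that counts inversions cannot be avoided in an exact evaluation of
the loss. Take $n=1$, $y_i=i$ and $\bx_i=\pi(i)$ for a permutation $\pi$. For every
$w\geq1$ the set $V$ consists of the inversions of $\pi$, so by (\ref{plane}) their
number is $N(2\erisk(1)-\erisk(2))$. Our proof is the textbook argument for this
special case, with one shifted merge added at each join.

\section{Conclusion}\label{conclusionsection}

We have shown that a subgradient of the RankSVM loss is obtained by adding up
displacements in a merge sort. This proves the $O(ms+m\log(m))$ bounds of
\citet{airola2011}, both for exact evaluation and for training, with no
restriction on the utility scores. We have run no experiments, and it remains to
be measured how the method compares with the tree based implementations in
practice.

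\end{document}
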